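# TIME OF ATTRACTION OF NEWTON METHOD TO CRITICAL LAGRANGE MULTIPLIERS: ONE DEFINITE QUADRATIC CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dual sequences of the Newton method for a degenerate Lagrange system often wander before they settle at a critical multiplier. We determine how long this can last for separable fully quadratic problems with $n$ variables and one positive definite constraint. For a standard Gaussian starting point, and for critical multipliers bounded by a sufficiently large constant, the worst-case number of iterations lies between $cn/\log n$ and $Cn\log n$, with probability at least $0.99$. For a starting point distributed uniformly in a cube of half-side $\tau\le 1/n$, and for critical multipliers bounded by $1/\tau$, the worst-case median has the exact order $n\log(1/\tau)$ when $n$ is large. Attraction takes place almost surely in every finite dimension, but in a Hilbert space it can fail with probability at least $0.99$. The upper bounds extend to nonseparable problems. The finite-dimensional lower bounds use badly conditioned constraint matrices.

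**Key words:** quadratic optimization problem, critical Lagrange multiplier, Newton method, global convergence, smoothed complexity, lower bound.

**AMS subject classifications.** 49M15, 90C55, 37N40, 65Y20.

## 1 Introduction

When the constraints of an optimization problem are degenerate at a solution, the Newton method for the Lagrange system tends to select a critical multiplier, and its convergence then becomes linear. This effect was identified in [5], studied in [7, 8], and surveyed in [9]. Local attraction was proved for fully quadratic problems by Uskov [16] and by Izmailov and Uskov [10], and for nonlinear equations under a 2-regularity assumption by Izmailov, Kurennoy and Solodov [6].

These theorems apply once the iterates are close to a critical multiplier and have a suitable direction. They do not describe the erratic phase that comes first. That phase matters in practice: in one run discussed in [10, Example 2.3], attraction had earlier gone unnoticed because the computation was stopped too soon. How long must one wait?

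We answer this question for fully quadratic problems with one positive definite constraint. A natural guess is that the erratic phase is just an escape from an unstable set. A random perturbation of size $\tau$ would then end it in about $\log(1/\tau)$ steps, in any dimension. We show that for separable problems the worst case is $n\log(1/\tau)$ steps, when $\tau\le1/n$ and the critical multipliers are bounded by $1/\tau$ (Theorem 5.1). Even a standard Gaussian starting point can require $n^{1+o(1)}$ steps, and in infinite dimensions the erratic phase may never end (Theorem 5.2).

Both bounds have the same origin. The Newton map expands a certain volume, and the expansion can be absorbed only by spreading out the logarithms of the $n$ primal components. This gives the upper bound. Conversely, each component can be made to absorb a definite share. A tiny component whose critical multiplier lies next to a dual iterate acts as a feedback controller, which can be used once. In this way critical multipliers can keep the method from converging.

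Several ideas come from other areas. The Cauchy–Schwarz quotient in Section 3 is the one behind the monotonicity of residuals in the Rayleigh quotient iteration, due to Parlett and Kahan (see [12]); almost everywhere convergence of that different method is proved in [3]. Random perturbation of worst-case data is the smoothed analysis of [15]. Stabilization of a chaotic orbit by small feedback goes back to [11], and time-varying output feedback is studied in [1]. Our reference sequence avoids close returns in the manner of [4, 13], and we obtain it by the counting argument of [14].

## 2 Preliminaries

Consider the problem
$$\text{minimize}\quad \tfrac12\langle Ax,x\rangle\quad\text{subject to}\quad\tfrac12\langle Bx,x\rangle=0, \tag{2.1}$$
where $A,B\in\mathbb R^{n\times n}$ are symmetric and $B$ is positive definite. Every $\lambda\in\mathbb R$ is a Lagrange multiplier at the solution $0$. It is critical if $H(\lambda)=A+\lambda B$ is singular. With $\eta_k=\lambda^{k+1}-\lambda^k$, the Newton iteration for the Lagrange system reads
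$$H(\lambda^k)x^{k+1}+\eta_kBx^k=0,\qquad \langle Bx^k,x^{k+1}\rangle=\tfrac12\langle Bx^k,x^k\rangle. \tag{2.2}$$
We write $\mathcal N$ for the Newton map, and define the *attraction time*
$$T_\varepsilon=\inf\{k\ge0\mid |\eta_k|\le\varepsilon\}.$$

Fix a nonsingular $V$ such that $V^{\rm T}AV$ and $V^{\rm T}BV$ are diagonal, and put $\chi=\|V\|\|V^{-1}\|$. One can always achieve $\chi\le(\operatorname{cond}B)^{1/2}$. We call the problem *separable* if $A$ and $B$ are themselves diagonal; then we take $\chi=1$.

In diagonal form, write $B=\operatorname{diag}(b_i)$ and $A=-\operatorname{diag}(a_ib_i)$. The critical multipliers are the numbers $a_i$, which we also call *nodes*. The *weight* of $a_i$ is $w_i=b_ix_i^2$. If $\lambda$ is not a node, then (2.2) gives
$$\lambda^+=\lambda+\frac{\sum_iw_i}{2\sum_iw_i/(a_i-\lambda)},\qquad w_i^+=\frac{(\lambda^+-\lambda)^2}{(a_i-\lambda)^2}\,w_i, \tag{2.3}$$
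and the Newton matrix is nonsingular exactly when the sum in the denominator is nonzero. The dual sequence is unchanged if all weights are multiplied by a common factor, or if equal nodes are merged and their weights added.

**Example 2.1** For $n=1$ we have $\lambda^+-a_1=(\lambda-a_1)/2$; see [10, Example 2.1]. Hence $T_\varepsilon$ grows like $\log_2(1/\varepsilon)$.

**Example 2.2** Take the nodes $\sqrt2,\,0,\,-\sqrt2$, the weights $3(\sqrt2+1),\,2\sqrt2,\,3(\sqrt2-1)$, and $\lambda^0=-1$. By (2.3), $\lambda^1=1$, and the new weights are four times the old ones in reverse order. Thus $\lambda^k=(-1)^{k+1}$, and no bound on $T_\varepsilon$ can hold for all starting points.

Scale the variables so that $B$ is the identity matrix $E$, and put $\rho(x,\lambda)=\|H(\lambda)x\|/\|x\|$. Then $\rho^2$ is the weighted mean of the numbers $(a_i-\lambda)^2$. Equations (2.2) are equivalent to
$$H(\lambda^+)x^+=\eta(x^+-x),\qquad\|x^+-x\|=\|x^+\|.$$
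Consequently,
$$|\eta|=\rho(x^+,\lambda^+),\qquad (x,\lambda)=(x^+,\lambda^+)-\bigl(H(\lambda^+)x^+/\eta,\ \eta\bigr). \tag{2.4}$$
Each sign of $\eta$ gives a preimage, provided the resulting $\lambda$ is not a node. In terms of weights, a *backward step* replaces $\lambda$ by $\lambda^-=\lambda\pm\rho$ and multiplies $w_i$ by $(a_i-\lambda^-)^2$.

The next lemma is an explicit form of the local attraction known from [10, 16]. It explains the name given to $T_\varepsilon$.

**Lemma 2.1** *Let distinct nodes be at least $g>0$ apart. Suppose that the Newton sequence is well-defined, no $\lambda^k$ is a node, and $T_{g/5}<\infty$. Then $x^k\to0$ and $\{\lambda^k\}$ converges to a critical multiplier, both linearly with asymptotic ratio $1/2$.*

**Proof.** By (2.4), $\rho\le g/5$ at some iterate. The nearest node $a$ then satisfies $|a-\lambda|\le g/5$. The ratio $t$ of the total weight of the other nodes to the weight of $a$ is at most $1/15$.

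Whenever these two inequalities hold, (2.3) gives
$$\eta=(a-\lambda)\frac{1+t}{2(1+e)},\qquad |e|\le t/4,\qquad t^+\le t/16.$$
The fraction lies in $[1/2,2/3]$. Hence both inequalities persist, $t\to0$, and the fraction tends to $1/2$. The assertions follow from (2.3). ∎

Section 3 bounds $T_\varepsilon$ from above. Section 4 constructs a nonconvergent sequence with three nodes. In Section 5 this sequence is stabilized by additional nodes, which yields the main results.

## 3 Upper bound for the attraction time

In the first three lemmas, $B=E$ and $A$ is diagonal. Define
$$K(x,\lambda)=\frac{\|H(\lambda)x\|^2\,\|H(\lambda)^{-1}x\|^2}{\|x\|^4}\ge1,\qquad d\mu=\frac{dx\,d\lambda}{\rho(x,\lambda)^2\prod_i|x_i|}.$$
Let $\mathcal U$ be the set of starting points for which all iterates are well-defined, no $\lambda^k$ is a node, and no component of any $x^k$ vanishes. Write $K_k=K(x^k,\lambda^k)$.

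**Lemma 3.1** *The complement of $\mathcal U$ has Lebesgue measure zero. On $\mathcal U$, the Jacobian of $\mathcal N$ with respect to $\mu$ equals $2K$.*

**Proof.** Put $H=H(\lambda)$ and $v=x^+-x$. Differentiating (2.2) gives
$$\begin{pmatrix}H&x\\x^{\rm T}&0\end{pmatrix}\mathcal N'=-\begin{pmatrix}\eta E&v\\v^{\rm T}&0\end{pmatrix}.$$
Since $\langle H^{-1}x,x\rangle=-\|x\|^2/(2\eta)$ and $\|v\|=\|x^+\|$, we obtain
$$|\det\mathcal N'|=\frac{2|\eta|^n\|x^+\|^2}{|\det H|\,\|x\|^2}=2\,\frac{\|x^+\|^2}{\|x\|^2}\prod_i\frac{|x_i^+|}{|x_i|}.$$
Together with $\rho(x^+,\lambda^+)=|\eta|$ and $x^+=-\eta H^{-1}x$, this gives the second assertion. It also shows that $\mathcal N$ is a local diffeomorphism outside a proper algebraic set. Preimages of null sets are therefore null, and the first assertion follows. ∎

The factor $2$ in the Jacobian just compensates for the two preimages. A gain is obtained over two steps.

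**Lemma 3.2** *Let the starting point belong to $\mathcal U$, and let $k\ge1$. If $K_{k-1}K_k\le1.01$, then $\|x^k\|>\sqrt2\,\|x^{k+1}\|$.*

**Proof.** Put $x=x^k$, $H=H(\lambda^k)$, $\eta=\eta_{k-1}$ and $y=H^{-1}x$. By scaling, assume that $\|x\|=|\eta|=1$. Then $\|Hx\|=1$ and $\|y\|^2=K_k$. The numbers $m=\langle Hx,x\rangle$ and $m'=\langle y,x\rangle$ satisfy
$$|m-m'|\le\|Hx-y\|=\sqrt{K_k-1}\le0.1.$$

Let $G=H-\eta E=H(\lambda^{k-1})$. Since $x^{k-1}$ is a multiple of $Gx$, we have $K_{k-1}=\|G^2x\|^2/\|Gx\|^4$. Also $\|Gx\|^2=2-2\eta m\le4$. Therefore the vector
$$r=G^2x-\|Gx\|^2x=H^2x-x-2\eta(Hx-mx)$$
has norm at most $4\sqrt{K_{k-1}-1}$, and
$$|m-m'-2\eta(1-mm')|=|\langle r,y\rangle|\le4\sqrt{(K_{k-1}-1)K_k}\le0.4.$$
It follows that $|1-mm'|\le1/4$, and hence $|m'|\ge3/4$. Thus $\|x^{k+1}\|=\|y\|/(2|m'|)\le0.67<1/\sqrt2$. ∎

**Lemma 3.3** *Let $\theta=201/202$. For every measurable set $Z$ and every $k\ge0$,*
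$$\mu(\mathcal U\cap\mathcal N^{-k}Z)\le\theta^{\lfloor k/2\rfloor}\mu(Z).$$

**Proof.** For $k=1$, apply the change of variables formula and Lemma 3.1. By (2.4) and the parallelogram law, the squared primal norms of the two preimages of $(x^+,\lambda^+)$ add up to $4\|x^+\|^2$. By Lemma 3.2, at most two of the four possible two-step preimages can thus have $K_0K_1\le1.01$. The sum of $1/(4K_0K_1)$ over these four preimages is at most $(2+2/1.01)/4=\theta$. This proves the case $k=2$, and the general case follows by iteration. ∎

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let the critical multipliers of (2.1) lie in $[-M,M]$, let $0<\varepsilon\le M$, and let $(x^0,\lambda^0)$ be uniformly distributed in $[-R,R]^n\times[-M,M]$, where $R>0$. Then*
$$\mathbb P(T_\varepsilon\ge k)\le e^{-k/1000}\quad\text{for all}\quad k\ge C\bigl(n\log(2n\chi)+\log(M/\varepsilon)\bigr).$$

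**Proof.** By homogeneity, let $R=1$. Suppose first that the problem is separable. After scaling to $B=E$, the component $x_i^0$ is uniform in $[-\sqrt{b_i},\sqrt{b_i}]$. The density of the starting point with respect to $\mu$ is at most $2^{1-n}M$.

Put $s=\theta^{\lfloor k/2\rfloor}$ and $\sigma=\varepsilon s$. Call $\lambda$ *close* if its distance to some node is less than $\sigma$. Discard the starting points for which $\lambda^0$ is close or $|x_i^0|<s\sqrt{b_i}$ for some $i$. Their probability is at most $2ns$. For a remaining point of $\mathcal U$ with $T_\varepsilon\ge k$, let $j$ be the first index in $\{1,\dots,k\}$ for which $\lambda^j$ is close, and let $j=k$ if there is none.

Use the variables $z=x/\rho(x,\lambda)$ in place of $x$. This substitution preserves $\rho$. It also preserves $\mu$, because in logarithmic coordinates it is a shear. By (2.3) and (2.4),
$$|z_i^+/z_i|=\rho/|a_i-\lambda|.$$
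Before step $j$, the numerator and denominator are both at least $\sigma$ and differ by at most $2M$. Thus this ratio lies between $\sigma/(3M)$ and $3M/\sigma$. The same bounds hold for $M|z_i^0|/\sqrt{b_i}$. With $\ell=(k+1)\log(3M/\sigma)$, the $j$th iterate therefore belongs to
$$Z=\bigl\{(z,\lambda)\bigm|\rho>\varepsilon,\ \bigl|\log(M|z_i|/\sqrt{b_i})\bigr|\le\ell\ \text{ for all }i\bigr\}.$$

For fixed $z$, the value of $\rho$ is at least the distance from $\lambda$ to the weighted mean of the nodes. Hence $\mu(Z)\le(4\ell)^n\cdot4/\varepsilon$. The part of $Z$ on which $\lambda$ is close has measure at most $(4\ell)^n\cdot2n\sigma/\varepsilon^2$. Apply Lemma 3.3 to $Z$ at step $k$, and to this part at steps $1,\dots,k$. We get
$$\mathbb P(T_\varepsilon\ge k)\le2ns+\frac M\varepsilon(2\ell)^n(8+4nk)s\le14nk\,\frac M\varepsilon\,(2\ell)^n\,\theta^{\lfloor k/2\rfloor}.$$

For a general problem, the image of the cube under $V^{-1}$ lies in a centered cube of at most $(\sqrt n\chi)^n$ times its volume. The bound is multiplied by this factor. Finally, $\ell\le8k^2$ for $k\ge\max\{1,\log(M/\varepsilon)\}$, and $\theta\le e^{-1/202}$. This gives the assertion. ∎

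Combining this theorem with Lemmas 2.1 and 3.1 gives the following.

**Corollary 3.1** *For almost every starting point, the Newton sequence for (2.1) is well-defined and converges to $(0,\lambda^*)$ with a critical multiplier $\lambda^*$.*

## 4 A nonconvergent sequence with three nodes

We need a nonconvergent dual sequence that repeatedly moves far from the nodes, and does not return too accurately to its earlier positions.

Fix a positive integer $J$, to be specified in Section 5. Let $N$ be a large power of $2$, and put $\delta=N^{-2}$. The letter $C$ and the symbol $O(\cdot)$ refer to constants depending only on $J$. We write $X\lesssim Y$ if $|X|\le N^CY$.

The three *main nodes* are $\delta,-\delta,1$. Normalize all weights so that the main weights are
$$(1+m)/2,\qquad(1-m)/2,\qquad\delta z.$$
Any further nodes $a$, with weights $\omega$, enter (2.3) only through the *inputs*
$$\alpha=\sum\omega,\qquad\beta=\sum\frac{\omega}{a-\lambda}.$$
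Specifically, the state $y=(\lambda,m,z)$ and the further weights evolve by
$$\lambda^+=\lambda+\frac{1+\delta z+\alpha}{2(R+\beta)},\quad m^+=\frac{m(\lambda^2+\delta^2)+2\delta\lambda}{\lambda^2+2\delta m\lambda+\delta^2},\quad z^+=\frac{\Lambda z}{(1-\lambda)^2},\quad\omega^+=\frac{\Lambda\omega}{(a-\lambda)^2}, \tag{4.1}$$
where
$$R=-\frac{\lambda+\delta m}{\lambda^2-\delta^2}+\frac{\delta z}{1-\lambda},\qquad\Lambda=\frac{(\lambda^2-\delta^2)^2}{\lambda^2+2\delta m\lambda+\delta^2}.$$
The sequences constructed in this section have $\alpha=\beta=0$.

Put $P_l=\prod_{i=1}^l(1-2^{-i})$ and $P=\lim P_l\in(0,1)$. Near $\lambda=1$, write $\lambda=1+\delta v$ and use the coordinates $s=(v,m,z)$. Let
$$s^*=(v^*,m^*,z^*)=\bigl(-1/P,\ -P/2,\ 1/(2P)\bigr).$$

**Lemma 4.1** *Let $s$ lie in a sufficiently small fixed neighborhood of $s^*$, and let $L$ and $N$ be large. Starting from $s$, make $L$ backward steps with the plus sign, one with the minus sign, and one with the plus sign. After $l\le L$ steps, the state is*
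$$\Bigl(2^l\bigl(1+\delta v+\delta\psi_l(m,z)+O(\delta^2)\bigr),\ \ m+O(\delta),\ \ P_l^2z+O(\delta)\Bigr). \tag{4.2}$$
*The final state $\Psi_L(s)=(v',m',z')$ is given, up to terms $O(\delta)$, by*
$$m'=m-\frac{2u(1-m^2)}{1-2mu+u^2},\qquad z'=\frac{1-2mu+u^2}{4P_L^2z},\qquad v'=-2z', \tag{4.3}$$
*where $u=m+P_LP_{L+1}z$. The functions $\psi_l$ and their derivatives are bounded. The remainder estimates also hold for derivatives in $s$, uniformly in $l$ and $L$.*

**Proof.** Temporarily regard $\delta$ and the initial multiplier $\lambda_0\approx1$ as independent complex variables. The first two weighted moments of the nodes are
$$m_1=\frac{\delta(m+z)}{1+\delta z},\qquad m_2=\frac{\delta(\delta+z)}{1+\delta z},$$
and $\rho^2=\lambda^2-2m_1\lambda+m_2$. Each of the first $L$ steps multiplies $\lambda$ by $2+O(\delta/\lambda)$. Up to a common factor, it multiplies the weight of a node $a$ by $(1-a/\lambda^-)^2$.

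These corrections are summable. By induction, $2^{-l}\lambda$, $m$ and $z$ are uniformly bounded holomorphic functions of $(\lambda_0,m,z,\delta)$ on a fixed complex neighborhood. For $\delta=0$, the multiplier is doubled at each step and $m$ does not change. Substituting $\lambda_0=1+\delta v$ gives (4.2).

The next multiplier is
$$\lambda-\rho=\frac{2m_1\lambda-m_2}{\lambda+\rho}=\delta(u+O(\delta)).$$
The weights become proportional to $(\delta p_+,\delta p_-,1)$, where
$$p_\pm=\frac{(1\pm m)(1\mp u)^2}{2P_L^2z}+O(\delta).$$
Up to $O(\delta)$, the last step gives
$$v'=-\frac{p_++p_-}2,\qquad m'=\frac{p_+-p_-}{p_++p_-},\qquad z'=\frac{(v')^2}{p_++p_-},$$
which is (4.3). All remainders are holomorphic, so Cauchy's estimates apply to their derivatives. ∎

Read forward, these $L+2$ steps form a *loop of type $L$* from $\Psi_L(s)$ to $s$. Its multipliers are approximately
$$1,\ 0,\ 2^L,\ 2^{L-1},\ \dots,\ 2,\ 1.$$
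The iterate with $\lambda\approx2^l$, $l\ge1$, is said to be at *level* $l$. The end of the loop is at level $0$.

**Lemma 4.2** *Consider such a loop with $L\le3\log_2N$.*

*(a) In a neighborhood of radius $N^{-C}$ of each iterate and of zero inputs, the first and second derivatives of $y^+$ with respect to $(y,\alpha,\beta)$ are $\lesssim1$. The same holds for $\Lambda$, $1/\Lambda$ and their first derivatives.*

*(b) The product of the matrices $\partial y^+/\partial y$ over any consecutive steps of the loop is $\lesssim1$, and so is its inverse.*

**Proof.** In (4.1), all arguments are $\lesssim1$, and all denominators and $\Lambda$ are at least $N^{-C}$ in absolute value. Indeed, $v$ is near $v^*\ne0$, $u$ is near $0$, and $R=(1+\delta z)/(2\eta)$. This gives (a).

At levels $l\ge1$ we have, with differentiable remainders,
$$\begin{gathered}\lambda^+=\frac\lambda2+\frac\delta2\Bigl(m+\frac{z\lambda}{\lambda-1}\Bigr)+O(\delta^2),\\ m^+=m+\frac{2\delta(1-m^2)}\lambda+O(\delta^2),\qquad z^+=\frac{z\lambda^2}{(\lambda-1)^2}+O(\delta).\end{gathered} \tag{4.4}$$
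These $O(\log N)$ steps thus have bounded derivatives with bounded inverses. For the other two steps use (a) and the backward formulas, in which $\rho\ge1/2$. This proves (b). ∎

It follows that, for some $C$, an initial perturbation of size $r\le N^{-C}$ stays below $N^Cr$ throughout the loop.

**Proposition 4.1** *Let $N$ be large, and mark any $J$ levels between $1$ and $\log_2N$. There is a Newton sequence with the three main nodes that consists of loops $j=0,1,\dots$ of types $L_j\in[\log_2N,3\log_2N]$ and has the following property. If $\lambda_{j,l}$ is the multiplier at a marked level $l$ in loop $j$, and $\Delta_{ij}=|\lambda_{i,l}-\lambda_{j,l}|$, then*
$$\Delta_{ij}\ge N^{-C(i+1)},\qquad\prod_{r=i+1}^j\Delta_{ir}\ge N^{-C(j-i)}\qquad\text{for all }i<j. \tag{4.5}$$

**Proof.** *Step 1: invariant family of curves.* The map $(m,z)\mapsto(m',z')$ in (4.3) has the fixed point $(-P_{L+1}/2,\,1/(2P_L))$. As $L\to\infty$, its derivative there tends to a matrix with determinant $1$ and trace $P^2-2$. This matrix is conjugate to a rotation through an angle $\varphi$ with $-1<\cos\varphi<0$. Since $P_L=P(1+2^{-L}+O(4^{-L}))$, the fixed point moves to first order in $2^{-L}$. In a suitable complex affine coordinate $\xi$ centered at $(m^*,z^*)$, the local inverse of the map is therefore
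$$\Phi_L(\xi)=e^{\mathrm i\varphi}\xi+2^{-L}+O(|\xi|^2+4^{-L}).$$

By Lemma 4.1, $\Psi_L(v,\xi)=(V,\ \Phi_L^{-1}(\xi)+\delta W)$. Here $V$ and $W$ are functions of $(v,\xi)$, bounded together with their derivatives, and $\partial V/\partial v=O(\delta)$. Fix a small closed interval $I$ centered at $v^*$. Then $V\in I$ whenever $v\in I$ and $\xi$ lies in a sufficiently small fixed disc.

Let $\Gamma$ be a graph $\xi=\gamma(v)$ over $I$, with $\gamma=O(1/N)$ and Lipschitz constant at most $C_0\delta$. The condition $\Psi_L(v,\xi)\in\Gamma$ reads
$$\xi=\Phi_L\bigl(\gamma(V(v,\xi))-\delta W(v,\xi)\bigr).$$
The right-hand side is a contraction of the disc with constant $O(\delta)$. Its Lipschitz constant in $v$ is $O(\delta+C_0\delta^2)$. For a suitable $C_0$ and large $N$, the solutions form a graph $\Gamma'$ of a function $\gamma'$ with the same Lipschitz bound, and
$$\gamma'(v^*)=\Phi_L(\gamma(v^*))+O(\delta).$$
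Moreover, $\Psi_L$ maps $\Gamma'$ into $\Gamma$ and contracts the coordinate $v$ by a factor $O(\delta)$.

*Step 2: a tree of bounded sequences.* Start with $\gamma_0=0$. Given $\Gamma_j$ and $L_j$, define $\Gamma_{j+1}$ as in Step 1, and put $\xi_j=\gamma_j(v^*)$. Let $q=4J+4$. If $\operatorname{Re}(e^{\mathrm i\varphi}\xi_j)\le-1/N$, allow for $L_j$ the $q$ consecutive integers starting from $\log_2N$. Otherwise allow the $q$ consecutive integers starting from $2\log_2N$.

As long as $\xi_j=O(1/N)$, we have
$$\xi_{j+1}=e^{\mathrm i\varphi}\xi_j+2^{-L_j}+O(N^{-2}).$$
In the first case, $|\xi|^2$ decreases by at least $2^{-q}N^{-2}-O(N^{-3})$. In the second case it changes by $O(N^{-3})$. The numbers $e^{\mathrm i\varphi},e^{2\mathrm i\varphi},e^{3\mathrm i\varphi}$ positively span the plane. Hence, if $N|\xi_j|$ exceeds a suitable constant, the first case occurs within three steps. It follows that $\xi_j=O(1/N)$ for all $j$.

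The allowed words $L_0L_1\dots$ thus form a tree in which every vertex has $q$ successors. By contraction, each infinite word determines unique points $s_j\in\Gamma_j$ with $s_j=\Psi_{L_j}(s_{j+1})$, and hence a sequence of loops.

*Step 3: a close return determines the next letters.* Fix $L_0,\dots,L_j$, an index $i<j$, and a marked level $l$. Both $\lambda_{j,l}$ and $\lambda_{i,l}$ are functions of the coordinate $v$ of $s_{j+1}\in\Gamma_{j+1}$. By (4.2) and Step 1, their difference quotients are $2^l\delta(1+O(\delta))$ and $O(2^l\delta^2)$, respectively.

If two continuations of the word both have $\Delta_{ij}<N^{-C_1\ell}$, their points $s_{j+1}$ therefore differ by $O(N^{2-C_1\ell})$. By Lemma 4.2, a distance grows at most by a factor $N^C$ per loop. If $C_1$ is large enough, the two continuations have the same next $\ell$ letters.

*Step 4: counting.* Put $\ell(i,j)=1+\lfloor\log_2\min\{j-i,\,i+1\}\rfloor$. We seek a word for which
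$$\Delta_{ij}\ge N^{-C_1\ell(i,j)}\quad\text{for all }i<j\text{ and all marked levels}. \tag{4.6}$$
For given $j$ and $\ell$, at most $2^\ell$ indices $i$ satisfy $\ell(i,j)=\ell$. By Step 3, it suffices to forbid, for each finite word and each $\ell$, at most $J2^\ell$ of its extensions by $\ell$ letters.

Let $n_r$ be the number of words of length $r$ with no forbidden initial segment. Then $n_{r+1}\ge4n_r$, because by induction
$$n_{r+1}\ge qn_r-\sum_{\ell=1}^rJ2^\ell n_{r+1-\ell}\ge\Bigl(q-J\sum_{\ell\ge1}2^\ell4^{1-\ell}\Bigr)n_r=4n_r.$$
By König's lemma, some infinite word satisfies (4.6).

The first inequality in (4.5) follows from $\ell(i,j)\le i+1$. To prove the second, fix $\ell\ge1$ and consider the indices $r\in[i,j]$ with $\Delta_{ir}<N^{-C_1\ell}/2$. They include $i$, and by (4.6) any two of them differ by at least $2^\ell$. Thus at most $2^{-\ell}(j-i)$ of them exceed $i$. Summing over $\ell$ shows that the product in (4.5) is at least $(N^{-2C_1}/2)^{j-i}$. ∎

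## 5 Delayed attraction

The sequence just constructed is unstable. To stabilize it, place a node of very small weight at a small distance $d$ from some iterate $\lambda^k$. Its weight after this step is proportional to $(d\pm\Delta\lambda)^{-2}$, where $\Delta\lambda$ is the error in $\lambda^k$. This weight affects the next few steps and then decays rapidly. The node therefore provides feedback, with a gain whose size and sign we can choose.

We first show that a fixed number of such feedbacks can cancel every error in the linearized system. For integers $r$, define
$$S_r=\sum_{s=1}^{r-1}\frac1{1-2^{-s}}\prod_{t=1}^{s-1}(2^t-1)^{-2},\qquad S_\infty=\lim_{r\to\infty}S_r,$$
with $S_r=0$ for $r\le1$. Put $f_i=(1,4^i,16^i)^{\rm T}$.

**Lemma 5.1** *There are absolute constants $J$, $\sigma>0$ and $C$ with the following property. Let $F_i,O_i\in\mathbb R^3$, $1\le i\le J$, be within $\sigma$ of $f_i$. Let $Q_{il}$, $1\le l<i\le J$, be within $\sigma$ of $S_{2(i-l)}$. For every $X\in\mathbb R^{3\times3}$ there are gains $g_i$, $|g_i|\le C(1+\|X\|)$, such that for all $y\in\mathbb R^3$ the recursion*
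$$e_i=\langle F_i,y\rangle-\sum_{l<i}Q_{il}\omega_l,\qquad\omega_i=g_ie_i \tag{5.1}$$
*gives $\sum_i\omega_iO_i=Xy$.*

**Proof.** A shift of the indices only rescales the coordinates in $\mathbb R^3$, so we may use any finite interval of integers. Begin with the unperturbed data.

The numbers $S_\infty-S_r$ are positive, and their successive ratios tend to zero. Comparing rates as $l\to-\infty$ gives the following *independence property*: the functions $1,4^l,16^l$, together with any finite collection of the functions $l\mapsto S_{2(i-l)}$, are linearly independent on every left half-line of integers.

We construct consecutive intervals $I_1<I_2<I_3$, from right to left. Suppose that the intervals to the right of $I_r$ have been chosen. For $\omega$ supported in $I_r$, let $\mathcal L_r\omega$ consist of the vector $\sum_l\omega_lf_l$ and of the sums $\sum_lS_{2(i-l)}\omega_l$, for all $i$ in those later intervals. By independence, $\mathcal L_r$ is surjective on a sufficiently long interval $I'$.

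Extend $I'$ to the left to an interval $I_r$ with first index $i_r$, and consider the functionals
$$\omega\mapsto\sum_{l<i}S_{2(i-l)}\omega_l,\qquad i\in I_r\setminus\{i_r\}. \tag{5.2}$$
If the extension is long enough, none of them is a linear combination of the rows of $\mathcal L_r$. For $i\in I'$, this follows from independence. For $i\notin I'$, the functional is nonzero but vanishes on vectors supported in $I'$. Hence there is $\omega^r\in\ker\mathcal L_r$ at which all the functionals (5.2) are nonzero. Define the *preliminary gains* by
$$g^0_{i_r}=0,\qquad g_i^0=-\omega_i^r\Big/\sum_{l<i}S_{2(i-l)}\omega_l^r\quad(i\in I_r\setminus\{i_r\}).$$

Let $Z$ be the matrix of the map $y\mapsto(e_{i_1},e_{i_2},e_{i_3})$ for these gains. We make $Z$ nonsingular. Adding an index $l$ to the left of all the others, with gain $1$, changes $Z$ to $Z+u_lf_l^{\rm T}$. Since (5.1) is triangular with unit diagonal, $u_l$ is the image of $(S_{2(i-l)})_i$ under a fixed surjective linear map.

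Suppose that $Z$ is singular. By independence, $u_l\notin\operatorname{im}Z$ for infinitely many $l$. On the other hand, $f_l\in\operatorname{im}Z^{\rm T}$ for at most two $l$. Thus we can raise the rank. After at most three additions, $Z$ is nonsingular. Fill the gaps between the indices with zero gains. This fixes $J$.

Now take perturbed data. We choose the gains on $I_1,I_2,I_3$ in turn, keeping all but $g_{i_1},g_{i_2},g_{i_3}$ close to the preliminary ones. At stage $r$, choose $y_r$ so that
$$e_{i_t}=0\quad(t<r),\qquad e_{i_r}=1.$$
The gains $g_{i_t}$, $t<r$, play no role for this input. Since $Z$ is nonsingular, we can take $y_r$ bounded by an absolute constant. The values $\omega_l$, $l<i_r$, are then bounded as well.

For the input $y_r$, prescribe the values $\omega$ on $I_r$, with zeros after $I_r$, so that $\sum_i\omega_iO_i=Xy_r$ and all $e_i$ after $I_r$ vanish. This is a linear system with a matrix close to $\mathcal L_r$. It has solutions
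$$\omega=\omega'+\Omega\tilde\omega^r,$$
where $\omega'=O(1+\|X\|)$, the vector $\tilde\omega^r$ is close to $\omega^r$, and $\Omega$ is arbitrary.

Take $\sigma$ small and $\Omega$ a large constant multiple of $1+\|X\|$. For $i\in I_r\setminus\{i_r\}$ we then have $e_i\ne0$, and $g_i=\omega_i/e_i$ is as close to $g_i^0$ as required. Put $g_{i_r}=\omega_{i_r}$. With these gains, the input $y_r$ produces the output $Xy_r$ whatever the later gains are. The vectors $y_1,y_2,y_3$ form a basis, so the lemma follows. ∎

From now on, $J$ is this constant. Let $p$ be a large constant, chosen below, and put
$$\kappa=N^{-p},\qquad h=\bigl\lceil(25p\log_2N)^{1/2}\bigr\rceil.$$
We take $N$ large in terms of $p$. Then $2^{O(h)}=N^{o(1)}$, and all the exponents $C$, including those hidden in $\lesssim$, are independent of $p$.

Mark the levels $h-2i$, $i=1,\dots,J$. Let $\bar y^k=(\bar\lambda^k,\bar m^k,\bar z^k)$ be the *reference sequence* given by Proposition 4.1. For a step $t$ at a marked level, define
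$$q_{t,k}=\frac{\Lambda(\bar y^k)}{(\bar\lambda^t-\bar\lambda^k)^2}\quad(k\ne t),\qquad\phi_{t,k}=\prod_{t<r<k}q_{t,r}\quad(k>t).$$
An *impulse of size $\omega$ at $t$* means the inputs
$$\alpha_k=\omega\phi_{t,k},\qquad\beta_k=\frac{\omega\phi_{t,k}}{\bar\lambda^t-\bar\lambda^k}\qquad(k>t).$$
The *linearized system* is the linearization of (4.1) in $(y,\alpha,\beta)$ along the reference sequence.

**Lemma 5.2** *For each loop there are gains $g_t\lesssim1$, attached to its marked steps, with the following property. Suppose that the only inputs to the linearized system are impulses of size $g_t\Delta\lambda^t$ at these steps. Then the deviation at the end of the loop is zero, for every deviation at its beginning.*

**Proof.** Index the iterate at level $h-i$ by $i$, and put $e_i=\Delta\lambda/\bar\lambda$ there. Write $\lambda_i=2^{h-i}$. The marked indices are $2,4,\dots,2J$, and the loop ends at $i=h$. Errors $O(\delta)$ in the coefficients contribute at most $\delta2^{O(h)}\to0$ to the quantities below. All limits are taken as $N\to\infty$ and are uniform over the loops.

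First consider a unit impulse at a marked index $l$, with zero initial deviation. By (4.1) and (4.4), up to errors $O(\delta)$ in the coefficients, the variables $e$, $\Delta m/\delta$ and $\Delta z/\bar z$ change at step $i$ by
$$-(\alpha_i+\lambda_i\beta_i),\qquad-\frac{2(1-\bar m^2)e_i}{\lambda_i},\qquad-\frac{2e_i}{\lambda_i-1}. \tag{5.3}$$
In the limit, $q_{l,i}=(2^{i-l}-1)^{-2}$, and the first expression gives $e_i=-S_{i-l}$.

By the other two expressions, and up to the same errors, the final deviation is related to the three numbers
$$e_h,\qquad2^h\sum_{i<h}\frac{e_i-e_h}{\lambda_i},\qquad4^h\sum_{i<h}\frac{e_i-e_h}{\lambda_i(\lambda_i-1)}$$
by a linear isomorphism independent of $l$. Here the sums extend to $-\infty$, with $e_i=0$ for $i\le l$. The isomorphism and its inverse are $\lesssim1$. These three numbers tend to
$$-S_\infty,\qquad2^l\sum_{r\in\mathbb Z}(S_\infty-S_r)2^r,\qquad4^l\sum_{r\in\mathbb Z}(S_\infty-S_r)4^r.$$
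Both series are finite and positive. In suitable output coordinates, the response to the impulse thus tends to $(1,2^l,4^l)$.

Next consider zero inputs, with $(e,\ \delta\Delta m,\ \delta\Delta z/\bar z)=(c_0,c_1,c_2)$ at $i=0$. By (4.4), for $0\le i<2J$,
$$e_{i+1}-e_i=\frac{c_1}{\lambda_i}+\frac{c_2\bar z_i}{\lambda_i-1}+O(\delta\|c\|).$$
By (4.2), with $\zeta=P^2\bar z_h$,
$$\frac{\bar z_i}{\lambda_i-1}=\zeta\bigl(\lambda_i^{-1}+3\lambda_i^{-2}+O(\lambda_i^{-3})\bigr)+O(\delta).$$
Therefore the initial vectors $c=(1,0,0)$, $(1,2^h,0)$ and $(1,-4^h,4^h/\zeta)$ give responses $e_i$ tending to $1$, $2^i$ and $4^i$. Use these vectors as the input basis.

For large $N$, the system at the marked indices satisfies the assumptions of Lemma 5.1. Take $X$ to be minus the map from the input to the output in the absence of impulses. By Lemma 4.2, $\|X\|\lesssim1$. Dividing the resulting gains by $\bar\lambda^t$ completes the proof. ∎

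**Proposition 5.1** *There are absolute constants $p$ and $N_0$ such that, for every power of two $N\ge N_0$, one can choose*

- *a number $\hat\lambda\in[0,2]$;*
- *nodes in $[-1,N]$, consisting of the three main nodes and of groups $j=0,1,\dots$, each containing between $1$ and $J$ auxiliary nodes;*
- *positive summable nominal weights for these nodes,*

*with the following property. Let $1\le\nu\le\infty$, and retain only the main nodes and the groups $j<\nu$. Suppose that $|\lambda^0-\hat\lambda|\le N^{-61p}$, and that each initial weight differs from its nominal value by a relative error of at most $N^{-61p}$. Then, for all $k<\nu\log_2N$, the $k$th iteration is well-defined, $\lambda^k$ has positive distance from the set of nodes, and $|\eta_k|>1/2$.*

**Proof.** Put $d_j=\kappa^{40+10j}$. We take $p$ larger than the finitely many exponents $C$ that occur below.

*Step 1: decay of auxiliary weights.* Let $t$ be a marked step at level $l$ in loop $j$. In any loop, consider the factors $q_{t,k}$.

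- Before level $l$, any product of consecutive factors lies between $N^{-C}$ and $N^C$.
- After level $l$, the factors are $(1+O(\delta))(2^r-1)^{-2}$, $r=1,\dots,l-1$. Their product lies between $N^{-C}\kappa^{25}$ and $N^C\kappa^{25}$.
- At level $l$ in a loop $i\ne j$, the factor lies between $1$ and $N/\Delta_{ij}^2$.

By the second inequality in (4.5), for $k$ in loop $i$ we obtain
$$\phi_{t,k}\lesssim(N^C\kappa^{25})^{i-j}\quad(k>t),\qquad\prod_{k\le r<t}q_{t,r}^{-1}\lesssim(N^C\kappa^{-25})^{j-i}\quad(k\le t). \tag{5.4}$$
Bounds on weights also give bounds on their contributions to $\beta$, because
$$\frac\omega{|a-\lambda|}=\Bigl(\frac{\omega\omega^+}\Lambda\Bigr)^{1/2}. \tag{5.5}$$

*Step 2: choice of the data.* Omit the marked steps with $g_t=0$. At least one remains in each loop, since the uncontrolled linearized loop is invertible. For a remaining step $t$ in loop $j$, put $\Omega_t=|g_t|d_j/2$.

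Apply impulses of size $\Omega_t$ at all these steps. By (5.4) and (5.5), the resulting inputs in loop $j$ are $\lesssim d_j$. Solve the linearized system with these inputs backward from infinity. By Lemma 4.2, this gives a solution $\hat Y^k$ satisfying, in loop $j$,
$$\|\hat Y^k\|\le\sum_{i\ge j}N^{C(i-j+1)}d_i\lesssim d_j.$$

Define the nominal initial state, and hence $\hat\lambda$ and the main weights, as $\bar y^0+\hat Y^0$. With the step $t$ in loop $j$ associate the following node of group $j$ and its nominal initial weight:
$$a_t=\bar\lambda^t+\hat Y^t_\lambda+(\operatorname{sgn}g_t)\,d_j,\qquad\hat\omega_t=\frac{\Omega_td_j^2}{\Lambda(\bar y^t)}\prod_{r<t}q_{t,r}^{-1}. \tag{5.6}$$
The subscript $\lambda$ denotes the first component. By (5.4), $\hat\omega_t\lesssim d_0^3(N^C\kappa^5)^j$, so the weights are summable.

*Step 3: the actual inputs.* Let $y^k$ be the actual states, and put $\mathcal E^k=y^k-\bar y^k-\hat Y^k$. We prove by induction that, for $j<\nu$,
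$$\|\mathcal E^k\|\le\kappa^{20}d_j\ \text{ at the beginning of loop }j,\qquad\|\mathcal E^k\|\le\kappa^{19}d_j\ \text{ throughout it}. \tag{5.7}$$
This holds for $k=0$, since $\mathcal E^0=O(\kappa^{61})$. Suppose that it holds up to a step in loop $j$.

Consider a node $a_t$ of group $i$, and a step $k\ne t$ in a loop $r\le j$, up to the present one. The difference $a_t-\lambda^k$ deviates from $\bar\lambda^t-\bar\lambda^k$ by $\lesssim d_{\min\{i,r\}}$. By the first inequality in (4.5), the factor by which this weight is multiplied at step $k$ is
$$q_{t,k}(1+\vartheta),\qquad\vartheta\lesssim2^{-\min\{i,r\}}d_0. \tag{5.8}$$
In particular, the total relative error accumulated before step $t$ is $\lesssim d_0$. The same comparison, and (5.6) when $k=t$, show that $\lambda^k$ has positive distance from the set of nodes. There are three kinds of contributions to the inputs in loop $j$.

(i) *Nodes whose step $t$ has not yet been completed.* By (5.4) and (5.6), such a node in group $i\ge j$ has weight
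$$\lesssim d_i^3(N^C\kappa^{-25})^{i-j}=d_j^3(N^C\kappa^5)^{i-j}.$$
By (5.5), the same bound holds for its contribution to $\beta$ before step $t$. At step $t$ itself, $|a_t-\lambda^t|\ge d_j/2$. The total contribution of these nodes is therefore $\lesssim d_j^2$.

(ii) *Nodes of group $j$ whose step $t$ has been completed.* Immediately after that step, the weight equals
$$\Omega_t\bigl(1+O(N^Cd_0)\bigr)\Bigl(1-\frac{(\operatorname{sgn}g_t)\mathcal E^t_\lambda}{d_j}\Bigr)^{-2}=\Omega_t+g_t\mathcal E^t_\lambda+O(N^C\kappa^{38}d_j).$$
By (5.8), for the rest of the loop this node acts as an impulse of size $\Omega_t+g_t\mathcal E^t_\lambda$, with an error $\lesssim\kappa^{38}d_j$.

(iii) *Nodes of groups $i<j$.* By (ii) and (5.8), such a node acts as an impulse of size $\Omega_t$, with a relative error $\lesssim2^{j-i}\kappa^{19}$. By (5.4) and (5.5), the total error is
$$\lesssim\kappa^{19}\sum_{i<j}d_i(N^C\kappa^{25})^{j-i}=\kappa^{19}d_j\sum_{i<j}(N^C\kappa^{15})^{j-i}\lesssim\kappa^{34}d_j.$$

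*Step 4: closing the induction.* The deviation $y^k-\bar y^k$ and all inputs are $\lesssim d_j$. By Lemma 4.2, the next iterate is well-defined, and the linearization error is $\lesssim d_j^2\le\kappa^{40}d_j$.

Subtract the equations for $\hat Y$. Within loop $j$, the error $\mathcal E$ then satisfies the feedback system of Lemma 5.2, with additive errors $\lesssim\kappa^{34}d_j$. This system contains at most $J$ feedbacks, each with gain $\lesssim1$, so it amplifies any error by a factor $\lesssim1$. Hence $\|\mathcal E^k\|\lesssim\kappa^{20}d_j$ throughout the loop, which gives the second inequality in (5.7).

At the end of the loop, the contribution of the initial error vanishes by Lemma 5.2. What remains is at most
$$N^C\kappa^{34}d_j\le\kappa^{30}d_j=\kappa^{20}d_{j+1}.$$
This completes the induction. Each loop has at least $\log_2N$ steps, and each dual step has length at least $1-o(1)$. ∎

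We can now state the main results.

**Theorem 5.1** *There are absolute constants $c,C,\tau_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\tau\le\tau_0$. Consider separable problems (2.1) with critical multipliers in $[-1/\tau,1/\tau]$, and let $(x^0,\lambda^0)$ be uniformly distributed in*
$$\mathcal Q_\tau=[1-\tau,1+\tau]^n\times[-\tau,\tau].$$

*(a) For every such problem, $T_{1/2}\le Cn\log(n/\tau)$ with probability at least $0.99$.*

*(b) For some such problem, $T_{1/2}\ge cn\log(1/\tau)$ for every starting point in $\mathcal Q_\tau$.*

*In particular, for $\tau\le\min\{\tau_0,1/n\}$, the worst-case median of $T_{1/2}$ has the exact order $n\log(1/\tau)$.*

**Proof.** The cube $\mathcal Q_\tau$ occupies the fraction $(\tau/2)^n\tau^2$ of $[-2,2]^n\times[-1/\tau,1/\tau]$. Thus (a) follows from Theorem 3.1.

For (b), let $N$ be the largest power of two with $N^{-61p}\ge3\tau$. Apply Proposition 5.1 with $\nu=\lfloor(n-3)/J\rfloor$, and take the nominal weights as the numbers $b_i$. If fewer than $n$ variables are used, split one weight among several variables with the same node. Shift all nodes by $-\hat\lambda$; they then lie in $[-1/\tau,1/\tau]$. Every point of $\mathcal Q_\tau$ satisfies the assumptions of the proposition, so $T_{1/2}\ge\nu\log_2N\ge cn\log(1/\tau)$. ∎

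**Theorem 5.2** *There are absolute constants $M,c,C>0$ with the following properties.*

*(a) Let $n$ be large, and let $(x^0,\lambda^0)$ be a standard Gaussian vector. For every separable problem (2.1) with critical multipliers in $[-M,M]$,*
$$\mathbb P(T_1\le Cn\log n)\ge0.99,$$
*and for some such problem,*
$$\mathbb P(T_1\ge cn/\log n)\ge0.99.$$

*(b) There are a bounded diagonal operator $A$ on $\ell^2$ and a centered Gaussian measure with full support on $\ell^2$ with the following property. Let $B$ be the identity, let $x^0$ have this distribution, and let $\lambda^0$ be an independent standard Gaussian variable. Then, with probability at least $0.99$, all iterations (2.2) are well-defined and $|\lambda^{k+1}-\lambda^k|>1$ for all $k$.*

**Proof.** For large $n$, the Gaussian vector lies in $[-n,n]^{n+1}$ with probability at least $0.995$. On this cube, its density is at most $n^{n+1}$ times the uniform density. Theorem 3.1 gives the upper bound.

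For the remaining assertions, fix $N$ in Proposition 5.1 and put $t=N^{-61p}$. Shift the nodes by $-\hat\lambda$ and multiply them by $3/t$. The dual sequences are transformed in the same way. The condition on $\lambda^0$ becomes $|\lambda^0|\le3$, which fails with probability less than $0.005$. The conclusion of the proposition now implies $|\eta_k|>1$, and the nodes are bounded by an absolute constant $M$.

Enumerate the nodes by $i=1,2,\dots$, starting with the main nodes and continuing group by group. Represent the $i$th node by $r_i=\lceil C'\log(i+1)\rceil$ variables, each with coefficient $b$ equal to its nominal weight divided by $r_i$. The initial weight of the node is then its nominal weight multiplied by $X_i/r_i$, where $X_i$ is chi-square with $r_i$ degrees of freedom. The standard bound
$$\mathbb P(|X_i/r_i-1|>t)\le2e^{-r_it^2/8}$$
shows that, for large $C'$, all relative errors are at most $t$ with probability at least $0.995$.

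The first $\nu$ groups use $O(\nu\log\nu)$ variables. We may thus take $\nu$ of order $n/\log n$, assigning any spare variables to the first node. This proves (a).

For (b), retain all the groups and scale the variables so that $B$ is the identity. The components of $x^0$ then have positive summable variances, and so define a Gaussian measure with full support on $\ell^2$. Apply Proposition 5.1 with $\nu=\infty$. Each $\lambda^k$ has positive distance from the nodes, and the denominator in (2.3) is nonzero. The Newton operator therefore has a bounded inverse at every iterate. ∎

Thus Corollary 3.1 does not extend to Hilbert spaces. In particular, the mesh independence principle for the Newton method [2], which concerns the behavior near a regular solution, has no global counterpart for attraction to critical multipliers.

The results have three limitations. First, the constants are large, and we have not tried to optimize them. Second, the entries of $B$ in the slow finite-dimensional examples decrease geometrically with the number of the group. Equivalently, $B=E$ and the starting distribution is strongly anisotropic. We do not know whether a comparable delay is possible for $B=E$ and an isotropic Gaussian starting point. Third, the upper bound uses the fact that there is only one constraint and that it is definite. For an indefinite constraint, [10, Example 2.2] gives numerical evidence that attraction can fail on open sets of starting points.
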